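\documentclass[12pt, a4paper, fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}
\usepackage[left=2cm,right=2cm,top=3cm,bottom=2.5cm]{geometry}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\dmax}{\overline{d}}
\newcommand{\dmin}{\underline{d}}
\newcommand{\hmax}{\overline{h}}
\newcommand{\hmin}{\underline{h}}
\newcommand{\smax}{\overline{s}}
\newcommand{\smin}{\underline{s}}

\title{\vspace{-1cm}Stochastic Model Predictive Control for Linear Networked Systems with Bounded Random Delays and Packet Losses: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given for a theorem of Palmisano, Steinberger and Horn on the control of a disturbance-free linear plant with linear constraints. Measurements, inputs and acknowledgments are sent over networks with bounded random delays and boundedly many consecutive losses. Under stabilizability and detectability, the theorem provides a terminal control law, a terminal constraint and a polyhedron of initial states for which minimizing the expected quadratic cost is a quadratic program that stays feasible, the constraints are met and the state tends to zero almost surely.

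The proof uses a different terminal control law, a predictor feedback with a fixed lag. With this law, shifting a plan by one time step does not change the predicted trajectory. No restriction on the horizon or on the initial states is added.
\end{abstract}

\section{Introduction}
A Model Predictive Controller (MPC) is usually analyzed by shifting its optimal input sequence by one time step and appending the value of a terminal control law. If the new sequence reproduces the old prediction, it is feasible and the optimal cost decreases; see \cite{Mayne}.

In a networked control system (NCS), this argument meets an obstacle. When inputs and acknowledgments are randomly delayed or lost, the controller does not know which inputs have been applied. It therefore does not know the state at the end of the horizon, from which the appended value would be computed.

One remedy is to buffer the inputs so that the applied values agree with those used for prediction, like in \cite{Varutti}, \cite{Gruene}, \cite{Findeisen} and \cite{Beger}. Early arrivals are then not exploited. Other works keep the randomness in the model. Delayed and lost acknowledgments are treated for unconstrained plants in \cite{Rosenthal}, and probabilistic constraints are used in \cite{Hahn}. Imposing constraints only on the averaged dynamics does not ensure recursive feasibility, as shown in \cite{Trodden}.

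Palmisano, Steinberger and Horn \cite{PSH} minimize the expected cost and enforce the constraints for all possible delays. Their terminal control law contains conditional expectations, so it changes when new data arrive and the shifted sequence does not reproduce the old prediction. Their proof accordingly $(a)$ imposes the terminal constraint for a convex family of control laws, $(b)$ compares these families at consecutive time steps and $(c)$ solves an auxiliary optimization problem to show that the change does not increase the cost. It comprises thirteen lemmas and five appendices. No other proof appears to have been published.

\subsubsection*{Main Contribution}
In this work, \cite[Theorem~1]{PSH} is proved without the steps $(a)$--$(c)$. The theorem asserts that a suitable terminal control law exists, and the law chosen here does not change under the shift. It applies the Linear Quadratic Regulator (LQR) to a state that is extrapolated from a sufficiently old measurement as if all later inputs had arrived with maximal delay. As a result, $(i)$ the shifted sequence reproduces the prediction for every realization of the delays, $(ii)$ realizability of the law, recursive feasibility and convergence all follow from this one identity and $(iii)$ the cost matrices are linear rather than cubic in the probabilities. All horizons and all initial states covered in \cite{PSH} are covered here.

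Predictor feedback is classical \cite{Artstein}; see \cite{Karafyllis} for uncertain delays in discrete time and \cite{Findeisen} for NCS. The setup and the set of initial states are taken from \cite{PSH}. Up to the range of summation, the law used here is the auxiliary expression \cite[(18b)]{PSH} evaluated at the sequence of maximal delays. The new observation is that this single law suffices.

The resulting controller differs in general from the one in \cite{PSH}. Appendix~\ref{app}, which is not needed for the theorem, extends the argument to the original controller, provided that the maximal age of acknowledgments is at least one and that the invariant set used there is a polyhedron.

\subsubsection*{Notation}
Inequalities between vectors hold element-wise, and $\succ$, $\succeq$ indicate positive definiteness and semidefiniteness. $|\cdot|$ is the Euclidean norm and $[i,j]$ is the set of integers from $i$ to $j$. A polyhedron is the solution set of finitely many non-strict linear inequalities. A matrix is stable if its spectral radius is less than one.

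\section{Considered Feedback Loop}\label{sec_loop}
The feedback loop is that of \cite{PSH}. The plant is
\begin{align}
x_{k+1}=Ax_k+Bu_k,\qquad x_k\in\mathbb{R}^n,\ u_k\in\mathbb{R}^m,\ k\geq 0,\label{plant}
\end{align}
with a stabilizable pair $(A,B)$ and a fixed initial state $x_0$. It is required that
\begin{align}
x_k\in\X=\{x\,|\,M_xx\leq n_x\},\qquad u_k\in\U=\{u\,|\,M_uu\leq n_u\}\qquad\forall k\geq 0,\label{constr}
\end{align}
where $\X$ and $\U$ are neighborhoods of the origin. They need not be bounded.

\subsection{Network Model}
Each channel is described by the age of the newest packet that has arrived. At time step $k$, this age is $D_k\in[\dmin,\dmax]$ from controller to actuator, $H_k\in[\hmin,\hmax]$ from sensor to controller and $S_k\in[\smin,\smax]$ from actuator to controller. The bounds are non-negative integers with $\dmax>\dmin$. An age grows by at most one per time step, and an age above $k$ indicates that nothing has arrived yet.

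The process $\mathbf{D}=(D_k)$ is a homogeneous Markov chain with initial distribution $\mu$ and transition probabilities $\Phi(d,d')$. The processes $\mathbf{H}=(H_k)$ and $\mathbf{S}=(S_k)$ are arbitrary. Throughout, a \emph{realization} is a path of $(\mathbf{D},\mathbf{H},\mathbf{S})$ that is possible, i.e.\ whose finite initial segments all have positive probability. Almost every path has this property.

\subsection{Transmitted Data Packets}
\subsubsection{Sensor Node}
The first measurement reaches the controller at a time step $K_h\in[\hmin,\hmax]$. The packets overlap, so $x_0,\dots,x_{k-H_k}$ are known at every time step $k\geq K_h$. In particular,
\begin{align}
x_{\tau_k}\text{ with }\tau_k=\max(0,k-\hmax)\text{ is known at every time step }k\geq K_h.\label{tau}
\end{align}

\subsubsection{Controller}
The packet $\tilde u_k$ sent at time step $k$ has one entry $\tilde u_k^{(d)}\in\mathbb{R}^m$ for each age $d\in[\dmin,\dmax]$. With $\tilde u_k=0$ for $k<0$, the plant receives
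\begin{align}
u_k=\tilde u_{k-D_k}^{(D_k)}.\label{applied}
\end{align}

\subsubsection{Actuator Node}
For each $j\in[0,k-S_k]$, the acknowledgments received by time step $k$ reveal $D_j$ if $D_j\leq j$, and otherwise only that $D_j>j$. Thus they reveal $\min(D_j,j+1)$, which determines $u_j$.

\subsubsection{Information Set}
The information set $\I_k$ consists of the measurements and acknowledgments received by time step $k$, the observed ages $\big(\min(H_j,j+1),\min(S_j,j+1)\big)_{j\leq k}$ and the earlier decisions of the controller. Hence $\I_{k+1}$ determines $\I_k$. The controller is deterministic, so each $\I_k$ takes finitely many values.

\section{Model Predictive Controller}
Let $\ell(x,u)=x^TQx+u^TRu$ with $R=R^T\succ0$, $Q=C^TC$ and $(A,C)$ detectable, and let $N\geq\dmax+1$. A \emph{plan} at time step $k$ is a vector $\hat u_k$ with the blocks $\hat u_k^{(N-1)},\dots,\hat u_k^{(\dmin)}\in\mathbb{R}^m$, chosen on the basis of $\I_k$. Its \emph{prediction} $(x_{t|k},u_{t|k})_{t\geq0}$ is the random trajectory of \eqref{plant} that starts at $x_0$ and has the inputs \eqref{pred} below. For $k\geq K_h$, the controller solves
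\begin{subequations}\label{op}
\begin{align}
\min_{\hat u_k}\ \ &\E\Big\{\sum\nolimits_{t=k}^\infty \ell(x_{t|k},u_{t|k})\,\Big|\,\I_k\Big\}\label{cost}\\
\text{s.t.}\ \ &u_{t|k}=\begin{cases}
\tilde u_{t-D_t}^{(D_t)}& t-D_t<k\\
\hat u_k^{(t-k)}& t-D_t\geq k,\ t<k+N\\
\kappa_k^{(t-k)}& t\geq k+N
\end{cases}\label{pred}\\
&x_{t|k}\in\X,\quad u_{t|k}\in\U\qquad\forall t\in[k,k+N-1]\label{stage}\\
&x_{k+N|k}\in\X_N(\I_k).\label{term}
\end{align}
\end{subequations}
The constraints are imposed for every realization compatible with $\I_k$, and ties between minimizers are broken by any fixed rule. The transmitted packet is
\begin{align}
\tilde u_k^{(d)}=\begin{cases}\hat u_k^{(d)}&k\geq K_h\\ 0&k<K_h\end{cases}\qquad\forall d\in[\dmin,\dmax].\label{packet}
\end{align}
By \eqref{applied}, \eqref{pred} and \eqref{packet}, the prediction of the transmitted plan is exact up to the next time step:
\begin{align}
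u_{t|k}=u_t\quad\forall t\leq k,\qquad x_{t|k}=x_t\quad\forall t\leq k+1.\label{exact}
\end{align}

As in \cite[Definitions~1 and~2]{PSH}, the law $\kappa_k^{(i)}$ and the set $\X_N(\I_k)$ may involve the predicted inputs before time step $k+\dmax$. Section~\ref{sec_remarks} shows that the theorem also holds if the set has to depend on $\I_k$ alone.

\begin{theorem}[{\cite[Theorem~1]{PSH}}]\label{th}
For the feedback loop of Section~\ref{sec_loop}, the cost above and every $N\geq\dmax+1$, there are a stabilizing control law $(\kappa_k^{(i)})_{i\geq N}$, a terminal constraint set $\X_N(\I_k)$ and a non-empty polyhedron $\X_0$ such that the controller \eqref{op}, \eqref{packet} has the following properties for every $x_0\in\X_0$:
\begin{enumerate}
\item[a)] Problem \eqref{op} has a feasible plan at every $k\geq K_h$.
\item[b)] The constraints \eqref{constr} hold for every realization.
\item[c)] $\Prob[\lim_{k\to\infty}x_k=0]=1$.
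\item[d)] Problem \eqref{op} has the same minimizers as a problem
\begin{align}
\min_{\hat u_k}\ \hat u_k^TV_k\hat u_k+\hat u_k^Tv_k\quad\text{s.t.}\quad W_k\hat u_k\leq w_k\label{qp}
\end{align}
whose data are obtained from matrices that can be computed offline, from probabilities and from an extended state vector.
\end{enumerate}
\end{theorem}

\section{Proof for Theorem~\ref{th}}
\subsection{Stabilizing Control Law and Terminal Constraint Set}
\subsubsection{Stabilizing Control Law}
Stabilizability and detectability imply the following standard facts \cite{Kucera}. The Riccati equation $P=Q+A^TPA-A^TPB(R+B^TPB)^{-1}B^TPA$ has a solution $P\succeq0$ for which $A-BL$ is stable, where $L=(R+B^TPB)^{-1}B^TPA$. The total cost of the feedback $u=-Lx$ from a state $x$ is $x^TPx$.

\begin{definition}[Stabilizing Control Law]\label{def_law}
Let $r=N-1+\hmax$. The deviation of a predicted input from the value that has already been sent for maximal delay is
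\begin{align}
e_{j|k}=\begin{cases}u_{j|k}-\tilde u_{j-\dmax}^{(\dmax)}&0\leq j<k+\dmax\\ 0&\text{otherwise.}\end{cases}\label{dev}
\end{align}
For $t\geq k+N$, the control law is
\begin{align}
\kappa_k^{(t-k)}=-Lx_{t|k}+g_{t|k},\qquad g_{t|k}=L\sum\nolimits_{j=t-r}^{t-1}A^{t-1-j}Be_{j|k}.\label{law}
\end{align}
\end{definition}
In words, the LQR ignores each deviation until it is more than $r$ time steps old. Let $\hat N=r+\dmax\geq N$. By \eqref{dev},
\begin{align}
g_{t|k}=0\quad\text{and}\quad u_{t|k}=-Lx_{t|k}\qquad\forall t\geq k+\hat N.\label{lqr}
\end{align}
The law is therefore stabilizing: it drives every $x_{k+N|k}$ to zero.

\subsubsection{Terminal Constraint Set}
Fix any polyhedral neighborhood $\Omega$ of the origin with
\begin{align}
\Omega\subseteq\X,\qquad -L\Omega\subseteq\U,\qquad (A-BL)\Omega\subseteq\Omega.\label{omega}
\end{align}
Such a set exists by the usual construction \cite{Gilbert}. Take a cube $\mathcal{B}$ centered at the origin with $\mathcal{B}\subseteq\X$ and $-L\mathcal{B}\subseteq\U$, and take $q\geq1$ with $(A-BL)^q\mathcal{B}\subseteq\mathcal{B}$. Then $\{x\,|\,(A-BL)^ix\in\mathcal{B}\ \forall i\in[0,q-1]\}$ satisfies \eqref{omega}. The largest set satisfying \eqref{omega} may also be chosen whenever it is a polyhedron, as is presupposed in \cite{PSH}.

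\begin{definition}[Terminal Constraint Set]\label{def_term}
$\X_N(\I_k)$ consists of those values of $x_{k+N|k}$ from which \eqref{plant} and \eqref{law} yield $x_{t|k}\in\X$ and $u_{t|k}\in\U$ for all $t\in[k+N,k+\hat N-1]$, as well as $x_{k+\hat N|k}\in\Omega$.
\end{definition}
By \eqref{lqr} and \eqref{omega}, a plan is feasible if and only if every realization compatible with $\I_k$ satisfies
\begin{align}
x_{t|k}\in\X,\ \ u_{t|k}\in\U\quad\forall t\geq k,\qquad\quad x_{t|k}\in\Omega\quad\forall t\geq k+\hat N.\label{feas}
\end{align}
Whenever a feasible plan exists, so does an optimal one. This is part of Lemma~\ref{le_qp}, whose proof uses only the definitions made so far.

\subsection{Feasibility and Admissible Initial States}
\begin{lemma}[Shifted Plan]\label{le_shift}
Let $k\geq K_h$ and let $\tilde u_k$ be obtained from a plan $\hat u_k$ via \eqref{packet}. Then
\begin{align}
\hat u_{k+1}^{(i)}=\hat u_k^{(i+1)}\quad\forall i\in[\dmin,N-2],\qquad\hat u_{k+1}^{(N-1)}=\kappa_k^{(N)}\label{shift}
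\end{align}
$(a)$ can be computed from $\I_{k+1}$ and $(b)$ yields $x_{t|k+1}=x_{t|k}$ and $u_{t|k+1}=u_{t|k}$ for all $t$ and every realization.
\end{lemma}
\begin{proof}
$(a)$ Only the last block has to be considered. Let $\tau=\max(0,k+N-r)=\tau_{k+1}$. By \eqref{exact} and \eqref{tau}, $x_{\tau|k}=x_\tau$ is known at time step $k+1$. Solving \eqref{plant} from $\tau$ to $k+N$ and inserting the result in \eqref{law} gives
\begin{align*}
\kappa_k^{(N)}=-L\Big(A^{k+N-\tau}x_\tau+\sum\nolimits_{j=\tau}^{k+N-1}A^{k+N-1-j}B\,(u_{j|k}-e_{j|k})\Big).
\end{align*}
The difference $u_{j|k}-e_{j|k}$ equals $\tilde u_{j-\dmax}^{(\dmax)}$ for $j<k+\dmax$ and $\hat u_k^{(j-k)}$ for $j\geq k+\dmax$. The controller has chosen all of these values itself.

$(b)$ Let $t<k+N$. If $t-D_t<k$, both predictions use the input $\tilde u_{t-D_t}^{(D_t)}$. Otherwise $u_{t|k}=\hat u_k^{(t-k)}$, while $u_{t|k+1}$ is $\tilde u_k^{(t-k)}$ for $t-D_t=k$ and $\hat u_{k+1}^{(t-k-1)}$ for $t-D_t>k$. These values agree by \eqref{packet} and \eqref{shift}. For $t=k+N$, $N>\dmax$ implies $t-D_t>k$, so $u_{t|k+1}=\hat u_{k+1}^{(N-1)}=u_{t|k}$. Thus the inputs agree up to time step $k+N$ and the states agree up to time step $k+N+1$.

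The case distinctions in \eqref{dev} for $k$ and $k+1$ differ only at $j=k+\dmax$, where
\begin{align*}
e_{k+\dmax|k+1}=\hat u_k^{(\dmax)}-\tilde u_k^{(\dmax)}=0=e_{k+\dmax|k}.
\end{align*}
Hence all deviations agree and $g_{t|k+1}=g_{t|k}$. From time step $k+N+1$ on, both predictions follow the same recursion from the same state.
\end{proof}
Applying Lemma~\ref{le_shift} repeatedly and using \eqref{exact} shows that the controller can make the plant follow the entire prediction. The law \eqref{law} is therefore realizable over the network, which is a design requirement in \cite{PSH}.

\begin{lemma}[Recursive Feasibility]\label{le_rec}
If the plan $\hat u_k$ in Lemma~\ref{le_shift} is feasible at time step $k$, then the plan \eqref{shift} is feasible at time step $k+1$.
\end{lemma}
\begin{proof}
A realization compatible with $\I_{k+1}$ is compatible with $\I_k$, and its prediction is unchanged. Hence \eqref{feas} for $k$ implies \eqref{feas} for $k+1$.
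\end{proof}

\begin{definition}[Admissible Initial States]\label{def_x0}
$\X_0$ is the set of all $x_0$ with the following property. For each $K\in[\hmin,\hmax]$, the plant has a trajectory $(x'_t,u'_t)$ with $x'_0=x_0$ and
\begin{align}
u'_t=0\quad\forall t<K+\dmax,\qquad x'_t\in\X,\ \ u'_t\in\U\quad\forall t<K+N,\qquad x'_{K+N}\in\Omega.\label{init}
\end{align}
\end{definition}
As a finite intersection of projections of polyhedra, $\X_0$ is a polyhedron. Choosing all inputs as zero shows that it is a neighborhood of the origin. For the set $\Omega$ used in \cite{PSH}, it is exactly the set of \cite[Definition~4]{PSH}.

\begin{lemma}[Feasibility and Constraints]\label{le_init}
Properties a) and b) hold for every $x_0\in\X_0$.
\end{lemma}
\begin{proof}
At time step $K=K_h$, the state $x_0$ is known and all earlier packets are zero. Take a trajectory satisfying \eqref{init} and set $\hat u_K^{(i)}=u'_{K+i}$. Whatever the delays are, all predicted inputs before time step $K+\dmax$ vanish, and so do all deviations. The prediction therefore follows $(x'_t,u'_t)$ until it reaches $x'_{K+N}\in\Omega$ and follows the LQR afterwards. It satisfies \eqref{feas}, so a) follows from Lemma~\ref{le_rec} by induction.

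For $k<K_h$, $u_k=0\in\U$ and $x_k=x'_k\in\X$. For $k\geq K_h$, \eqref{constr} follows from \eqref{stage} and \eqref{exact}.
\end{proof}

\subsection{Convergence}
\begin{lemma}[Almost Sure Convergence]\label{le_conv}
Property c) holds for every $x_0\in\X_0$.
\end{lemma}
\begin{proof}
Let $k\geq\hmax$, so that $k\geq K_h$ for every realization. Let $J_k\geq0$ be the optimal value of \eqref{op}, and let $J_k^+=\sum_{t>k}\ell(x_{t|k},u_{t|k})$ for the optimal plan. By \eqref{exact} and Lemmas~\ref{le_shift} and~\ref{le_rec},
\begin{align*}
J_k=\E\{\ell(x_k,u_k)+J_k^+\,|\,\I_k\},\qquad J_{k+1}\leq\E\{J_k^+\,|\,\I_{k+1}\}.
\end{align*}
Taking expected values gives
\begin{align}
\E\{\ell(x_k,u_k)\}+\E\{J_{k+1}\}\leq\E\{J_k\}.\label{decr}
\end{align}
The variable $J_{\hmax}$ takes finitely many values, which are finite by \eqref{lqr}. Summing \eqref{decr} yields
\begin{align*}
\E\Big\{\sum\nolimits_{k\geq\hmax}\ell(x_k,u_k)\Big\}\leq\E\{J_{\hmax}\}<\infty.
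\end{align*}
With probability one, the series therefore converges, so $Cx_k\to0$ and $u_k\to0$. By detectability, $A-L_oC$ is stable for some $L_o$. Then $x_{k+1}=(A-L_oC)x_k+(L_oCx_k+Bu_k)$ is a stable system whose input tends to zero, so $x_k\to0$.
\end{proof}

\subsection{Rewritten Control Law}
\subsubsection{Probabilities}
For $k\geq K_h$, the probabilities in property d) are
\begin{align}
p_k(\sigma)=\Prob\big[\vec D_k=\sigma\,\big|\,\I_k\big],\qquad \vec D_k=(D_j)_{\tau_k\leq j<k+\dmax}.\label{prob}
\end{align}
The sequence $\sigma$ has at most $\hmax+\dmax$ entries, so it belongs to a finite set that does not depend on $k$.

These probabilities are defined for any joint distribution of the three channels. They can be evaluated from $\mu$ and $\Phi$ alone if $\mathbf{D}$ is independent of $(\mathbf{H},\mathbf{S})$, which is tacitly assumed for the evaluation in \cite{PSH}. Independence is used only in the next lemma.

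\begin{lemma}[Evaluation of the Probabilities]\label{le_prob}
Let $\mathbf{D}$ be independent of $(\mathbf{H},\mathbf{S})$. Given the data in $\I_k$, let $\Theta_{k,j}$ be the set of all $d\in[\dmin,\dmax]$ such that
\begin{enumerate}
\item[(i)] $x_{j+1}=Ax_j+B\tilde u_{j-d}^{(d)}$ if $j<k-H_k$, and
\item[(ii)] $\min(d,j+1)$ is the value acknowledged for time step $j$ if $j\leq k-S_k$.
\end{enumerate}
Then the conditional probability of $(D_j)_{0\leq j<k+\dmax}=(d_j)_{0\leq j<k+\dmax}$ given $\I_k$ is proportional to $\mu(d_0)\prod_{j=1}^{k+\dmax-1}\Phi(d_{j-1},d_j)$ if $d_j\in\Theta_{k,j}$ for all $j$, and it is zero otherwise.
\end{lemma}
\begin{proof}
A realization produces the given $\I_k$ if and only if it has the observed ages in $\mathbf{H}$ and $\mathbf{S}$ and satisfies $D_j\in\Theta_{k,j}$ for all $j$. Necessity is clear. Sufficiency follows by induction on $t\leq k$. If the packets sent before time step $t$ are the recorded ones, then by (i) and (ii) so are the data received by time step $t$, and hence so is the next packet. By independence, the condition on $(\mathbf{H},\mathbf{S})$ contributes only a constant factor.
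\end{proof}
Normalizing and summing over $(d_j)_{j<\tau_k}$ gives $p_k$. Bounded memory suffices for this. For $j<a=\max(0,k-\max(\hmax,\smax))$, both (i) and (ii) apply, so $\Theta_j=\Theta_{k,j}$ no longer changes with $k$. Summing over $d_0,\dots,d_{a-1}$ replaces the corresponding factors by $\alpha_a(d_a)$, where
\begin{align*}
\alpha_0=\mu,\qquad\alpha_{j+1}(d')=\sum\nolimits_{d\in\Theta_j}\alpha_j(d)\Phi(d,d').
\end{align*}
This is the forward recursion for hidden Markov models \cite{Rabiner}.

\subsubsection{Extended State Vector and Optimization Problem}
Let the extended state vector $\hat x_k$ consist of $x_{\tau_k}$ and $\tilde u_{k-1},\dots,\tilde u_{k-\hmax-\dmax}$. Its dimension is fixed, and it is known at every $k\geq K_h$ by \eqref{tau}.

\begin{lemma}[Quadratic Program]\label{le_qp}
Property d) holds, and \eqref{op} has a minimizer whenever it is feasible.
\end{lemma}
\begin{proof}
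Fix a value $\sigma$ of $\vec D_k$; its length determines $k-\tau_k$. For $\tau_k\leq t<k+N$, the input $u_{t|k}$ is a block of $\hat x_k$ or $\hat u_k$ whose position depends only on $\sigma$ and $t-k$. Since $k+N-r>k-\hmax$, every non-zero deviation in \eqref{law} is a difference of two such blocks. Iterating \eqref{plant} and \eqref{law} from $x_{\tau_k}$ thus expresses $x_{k+i|k}$ and $u_{k+i|k}$ as linear functions of $(\hat u_k,\hat x_k)$ whose matrices depend only on $\sigma$ and $i$.

Stack $Cx_{k+i|k}$ and $R^{1/2}u_{k+i|k}$ for $i\in[0,\hat N-1]$ together with $P^{1/2}x_{k+\hat N|k}$, and write the result as $F_\sigma\hat u_k+G_\sigma\hat x_k$. By \eqref{lqr}, the series in \eqref{cost} equals $|F_\sigma\hat u_k+G_\sigma\hat x_k|^2$. Likewise, stack the finitely many inequalities in \eqref{stage} and Definition~\ref{def_term} as $Y_\sigma\hat u_k+Z_\sigma\hat x_k\leq b$. There are finitely many $\sigma$, so all of these matrices can be computed offline. Problem \eqref{op} now reads
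\begin{align*}
\min_{\hat u_k}\ \sum\nolimits_\sigma p_k(\sigma)\,|F_\sigma\hat u_k+G_\sigma\hat x_k|^2\quad\text{s.t.}\quad Y_\sigma\hat u_k\leq b-Z_\sigma\hat x_k\ \text{ whenever }p_k(\sigma)>0.
\end{align*}
Up to a term that does not depend on $\hat u_k$, this is \eqref{qp} with
\begin{align*}
V_k=\sum\nolimits_\sigma p_k(\sigma)F_\sigma^TF_\sigma,\qquad v_k=2\sum\nolimits_\sigma p_k(\sigma)F_\sigma^TG_\sigma\hat x_k,
\end{align*}
where $W_k$ and $w_k$ stack $Y_\sigma$ and $b-Z_\sigma\hat x_k$ over all $\sigma$ with $p_k(\sigma)>0$. Finally, a quadratic function that is bounded below on a non-empty polyhedron attains its minimum there \cite{FW}.
\end{proof}
Lemmas~\ref{le_init}, \ref{le_conv} and~\ref{le_qp} prove Theorem~\ref{th}.

\subsubsection{Remark}\label{sec_remarks}
A terminal set that depends on $\I_k$ alone is obtained at the price of a terminal equality constraint. Let $\xi_{K_h}=x'_{K_h+N}\in\Omega$ be the state from the proof of Lemma~\ref{le_init}, selected by a fixed rule, and let $\xi_{k+1}=(A-BL)\xi_k$. Choose $\X_N(\I_k)=\{\xi_k\}$, $g_{t|k}=0$ and $\hat N=N$. The plan in that proof remains feasible. For any feasible plan, $\kappa_k^{(N)}=-L\xi_k$ is known, so \eqref{shift} can be computed and again reproduces the prediction. It is feasible because $\xi_k\in\Omega$ and $x_{k+N+1|k}=\xi_{k+1}$. The remaining proofs apply unchanged once $\xi_k$ is appended to $\hat x_k$.

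\section{Example}
The example in \cite{PSH} has $\dmin=0$, $\dmax=2$, $\hmax=1$ and $N=10$. This gives $r=10$ and $\hat N=12$, so \eqref{law} differs from the LQR at only two time steps:
\begin{align*}
\kappa_k^{(10)}&=-Lx_{k+10|k}+LA^9Be_{k|k}+LA^8Be_{k+1|k},\\
\kappa_k^{(11)}&=-Lx_{k+11|k}+LA^9Be_{k+1|k}.
\end{align*}
For $k\geq1$, $\vec D_k=(D_{k-1},D_k,D_{k+1})$. An age cannot jump from $0$ to $2$, so at most $21$ sequences contribute to \eqref{qp}, each with one predicted trajectory.

\section{Conclusion and Further Work}
With a terminal control law that reacts to each input deviation after a fixed lag, $(i)$ the value appended in the shift is known in time and $(ii)$ the shift preserves the prediction. Theorem~\ref{th} then follows from the argument that is used for MPC without networks.

No claim is made about which of the two terminal control laws gives the lower closed-loop cost. Like \cite{PSH}, the proof relies on an exact plant model and on bounded ages. Disturbances and unbounded delays are not treated.

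\appendix
\section{The Original Controller}\label{app}
Assume $\smax\geq1$, and replace $\hmax$ by $h=\min(\hmax,\smax-1)$ in $r$ and $\hat N$. Lemma~\ref{le_shift} remains valid because $x_{\max(0,k+1-h)}$ is still known at time step $k+1$. It has either been measured, or it follows from $x_0$ and acknowledged inputs.

Let $\mathcal{G}_{t|k}$ be the convex hull of the values of $g_{t|k}$ over the realizations compatible with $\I_k$, and consider the laws
\begin{align}
u_{t|k}=-Lx_{t|k}+g_{t|k}-\gamma_t,\qquad\gamma_t\in\mathcal{G}_{t|k},\qquad t\geq k+N.\label{family}
\end{align}
The law of \cite[Definition~1]{PSH} is \eqref{family} with $\gamma_t=\E\{g_{t|k}\,|\,\I_k\}$. The terminal constraint of \cite[Definition~2]{PSH} imposes the conditions of Definition~\ref{def_term} for all laws \eqref{family}. The sums in \cite{PSH} omit some indices $j$ for which $Bu_{j|k}$ is known at time step $k$, but these terms cancel in $g_{t|k}-\gamma_t$.

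\begin{lemma}[Original Controller]
If $\smax\geq1$ and $\Omega$ is a polyhedral neighborhood of the origin satisfying \eqref{omega}, then a)--d) also hold for this law and this terminal constraint, with $\X_0$ from Definition~\ref{def_x0}.
\end{lemma}
\begin{proof}
For each value $\sigma$ of $\vec D_k$, $g_{t|k}$ is a linear function $g_{t|k}(\sigma)$ of $(\hat u_k,\hat x_k)$ with a matrix that can be computed offline. The constraints are affine in $(\gamma_t)$, and $\mathcal{G}_{t|k}=\{0\}$ for $t\geq k+\hat N$. It therefore suffices to impose them for the finitely many choices $\gamma_t=g_{t|k}(\sigma_t)$ with $p_k(\sigma_t)>0$. In the cost, $\gamma_t=\sum_\sigma p_k(\sigma)g_{t|k}(\sigma)$, so $F_\sigma$ and $G_\sigma$ become affine functions of $p_k$ with coefficients known offline. Property d) and the existence of minimizers follow as in Lemma~\ref{le_qp}.

The plan in the proof of Lemma~\ref{le_init} has no deviations and remains feasible. Given a feasible plan at time step $k$, write $g_t=g_{t|k}$ and use \eqref{shift} with the last block
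\begin{align*}
-Lx_{k+N|k}+g_{k+N}-\E\{g_{k+N}\,|\,\I_{k+1}\}.
\end{align*}
By the proof of Lemma~\ref{le_shift}, this block can be computed from $\I_{k+1}$, and neither the inputs before time step $k+N$ nor the $g_t$ change. Moreover, $\E\{g_{k+N}\,|\,\I_{k+1}\}\in\mathcal{G}_{k+N|k}$ and $\mathcal{G}_{t|k+1}\subseteq\mathcal{G}_{t|k}$ for $t>k+N$. Every trajectory that has to satisfy \eqref{feas} at time step $k+1$ thus already had to satisfy it at time step $k$. This gives a) and b).

The new prediction obeys $u_t+Lx_t=g_t-\E\{g_t\,|\,\I_{k+1}\}$ for $t\geq k+N$, and the old one obeys the same relation with $\I_k$. With $\Gamma=(R+B^TPB)^{1/2}$, the Riccati equation gives
\begin{align*}
\ell(x,u)=x^TPx-(Ax+Bu)^TP(Ax+Bu)+|\Gamma(u+Lx)|^2.
\end{align*}
The two costs from time step $k+N$ on are therefore
\begin{align*}
x_{k+N|k}^TPx_{k+N|k}+\sum\nolimits_{t=k+N}^{k+\hat N-1}\big|\Gamma\big(g_t-\E\{g_t\,|\,\I\}\big)\big|^2
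\end{align*}
with $\I=\I_{k+1}$ and $\I=\I_k$, respectively. Conditioning on more information does not increase the mean square error. Hence \eqref{decr} holds for $k\geq\hmax$, and c) follows as in Lemma~\ref{le_conv}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Mayne} D.~Q. Mayne, J.~B. Rawlings, C.~V. Rao and P.~O.~M. Scokaert, ``Constrained model predictive control: Stability and optimality,'' \emph{Automatica}, vol.~36, pp.~789--814, 2000.

\bibitem{Varutti} P.~Varutti and R.~Findeisen, ``Compensating network delays and information loss by predictive control methods,'' in \emph{Proc. European Control Conference}, 2009, pp.~1722--1727.

\bibitem{Gruene} L.~Gr\"une, J.~Pannek and K.~Worthmann, ``A prediction based control scheme for networked systems with delays and packet dropouts,'' in \emph{Proc. 48th IEEE Conference on Decision and Control}, 2009, pp.~537--542.

\bibitem{Findeisen} R.~Findeisen, L.~Gr\"une, J.~Pannek and P.~Varutti, ``Robustness of prediction based delay compensation for nonlinear systems,'' in \emph{Proc. 18th IFAC World Congress}, 2011, pp.~203--208; arXiv:1105.3268.

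\bibitem{Beger} S.~Beger and S.~Hirche, ``A robust model predictive control method for networked control systems,'' in \emph{Proc. IEEE Conference on Decision and Control}, 2024; arXiv:2512.11481.

\bibitem{Rosenthal} F.~Rosenthal, M.~Dolgov and U.~D. Hanebeck, ``Sequence-based receding horizon control over networks with delays and data losses,'' in \emph{Proc. American Control Conference}, 2019.

\bibitem{Hahn} J.~Hahn and O.~Stursberg, ``Constrained stochastic predictive control of linear systems with uncertain communication,'' \emph{at -- Automatisierungstechnik}, vol.~69, pp.~771--781, 2021.

\bibitem{Trodden} P.~Trodden and X.~Li, ``When expectation fails: Stochastic MPC of linear systems with random input losses,'' arXiv:2606.13421, 2026.

\bibitem{PSH} M.~Palmisano, M.~Steinberger and M.~Horn, ``Stochastic model predictive control for networked systems with random delays and packet losses in all channels,'' arXiv:2309.01679.

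\bibitem{Artstein} Z.~Artstein, ``Linear systems with delayed controls: A reduction,'' \emph{IEEE Transactions on Automatic Control}, vol.~27, pp.~869--879, 1982.

\bibitem{Karafyllis} I.~Karafyllis and M.~Krstic, ``Robust predictor feedback for discrete-time systems with input delays,'' arXiv:1212.0767, 2012.

\bibitem{Kucera} V.~Ku\v{c}era, ``The discrete Riccati equation of optimal control,'' \emph{Kybernetika}, vol.~8, pp.~430--447, 1972.

\bibitem{Gilbert} E.~G. Gilbert and K.~T. Tan, ``Linear systems with state and control constraints: The theory and application of maximal output admissible sets,'' \emph{IEEE Transactions on Automatic Control}, vol.~36, pp.~1008--1020, 1991.

\bibitem{Rabiner} L.~R. Rabiner, ``A tutorial on hidden Markov models and selected applications in speech recognition,'' \emph{Proceedings of the IEEE}, vol.~77, pp.~257--286, 1989.

\bibitem{FW} M.~Frank and P.~Wolfe, ``An algorithm for quadratic programming,'' \emph{Naval Research Logistics Quarterly}, vol.~3, pp.~95--110, 1956.
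\end{thebibliography}

\end{document}
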